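\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,natbib,geometry}
\usepackage[T1]{fontenc}

\newcommand{\popa}{{\mathscr{A}}}
\newcommand{\popx}{{\mathscr{X}}}
\newcommand{\popo}{{\mathscr{O}}}
\newcommand{\popp}{{\mathscr{P}}}
\newcommand{\popl}{{\mathscr{L}}}
\newcommand{\rot}{{\mathscr{R}}}
\newcommand{\mis}{{\mathscr{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Co-clustering for directed graphs: an elementary proof of the misclustering bound for Di-Sim}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node in a directed graph can send edges like one group of nodes and receive them like another. The spectral algorithm \textsc{di-sim} of Rohe, Qin, and Yu estimates both groupings, and their main theorem bounds its errors under the degree corrected Stochastic co-Blockmodel. We give a short proof of this theorem that uses no matrix Bernstein inequality, no Chernoff bound, and no Davis--Kahan theorem. One count of walks controls both the edges and the degrees. One triangle inequality then controls every remaining step of the algorithm.

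\hspace{.2in} The proof gives the original rates and needs no lower bound on the degrees. The original paper has two different definitions of the separation between receiving clusters. Our bound implies the result under the definition used in its proof, and under both definitions when there are equally many sending and receiving clusters. An example shows that the remaining reading is false.
\end{abstract}

\section*{Introduction}

Emails, hyperlinks, and synapses all have a direction. In networks built from such relationships, two nodes can be alike as senders and unlike as receivers, so it is natural to look for two partitions of the nodes. \citet{rqy} proposed the Stochastic co-Blockmodel to describe these partitions and the algorithm \textsc{di-sim} to estimate them.\footnote{A journal version appeared as \citet{rqy16}. All theorem numbers and comments here refer to the three-author arXiv version.} Their Theorem 3.1 bounds the number of misclustered nodes. It allows heterogeneous degrees, a growing number of blocks, and different numbers of sending and receiving blocks.

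The original proof imports three results. A matrix Bernstein inequality controls the edges, a Chernoff bound controls the degrees, and a modified Davis--Kahan theorem controls the eigenvectors of a symmetrized Laplacian. Later analyses of spectral co-clustering also rest on imported concentration and perturbation theorems (e.g.\ \citet{zhou}, \citet{guo}). This paper proves the theorem from Markov's inequality and the existence of the singular value decomposition (SVD).

The paper makes three points. The first is probabilistic. In the trace method, it is enough to record whether each step of a walk uses a new edge or an old one; this crude count already gives the rate in the theorem. The count allows loops, and a degree is the total weight of a bundle of loops, so it also controls the degrees. The second point is geometric. Truncating the SVD, aligning the singular vectors, normalizing the rows, running $k$-means, and matching centroids are five nearest point problems, and one inequality handles all five. The third point concerns the statement. The original paper defines its separation parameter $\gamma_z$ in two ways, and we determine which of them gives a true theorem.

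Sections \ref{sec:coclust} and \ref{sec:model} give the definitions and results, and Section \ref{sec:related} credits the sources of the ideas. Complete proofs are in the supplementary materials.

\section{Co-clustering}\label{sec:coclust}

\subsection{The \textsc{di-sim} algorithm}

Let $A\in\{0,1\}^{N_r\times N_c}$ be the adjacency matrix of a directed or bipartite graph, and put $N=N_r+N_c$. Fix a nonrandom $\tau\ge0$. Let $O$ and $P$ be the diagonal matrices of row sums and column sums of $A$, and define the regularized Laplacian
\begin{equation}\label{eq:L}
L=O_\tau^{-1/2}AP_\tau^{-1/2},\qquad O_\tau=O+\tau I,\qquad P_\tau=P+\tau I.
\end{equation}
If $\tau=0$, an empty row or column of $A$ gives a zero row or column of $L$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $X^*$ is $X$ with every nonzero row scaled to length one.

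\vspace{.15in}
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{di-sim} \citep{rqy}

\smallskip
Input: $A$, $\tau$, and the cluster counts $k_y\le k_z$. Put $K=k_y$.
\begin{enumerate}
\item[(1)] Form $L$.
\item[(2)] Keep the $K$ leading terms of its SVD, $L_K=X_L\Sigma X_R^T$, where $X_L\in\R^{N_r\times K}$ and $X_R\in\R^{N_c\times K}$.
\item[(3)] Form $X_L^*$ and $X_R^*$.
\item[(4)] Apply $(1+\alpha)$-approximate $k$-means to the rows of $X_L^*$ with $k_y$ centroids, and to the rows of $X_R^*$ with $k_z$ centroids.
\end{enumerate}
Output: a centroid $c_i^L$ for each row $i$ and a centroid $c_j^R$ for each column $j$.
\end{minipage}}
\vspace{.15in}

The case $k_y>k_z$ reduces to this one by transposing $A$. Let $C_L$ have rows $c_i^L$. The guarantee in step (4) is that
\begin{equation}\label{eq:kmeans}
\|C_L-X_L^*\|_F^2\le(1+\alpha)\|M-X_L^*\|_F^2
\end{equation}
for every $M$ with at most $k_y$ distinct rows, and likewise for the columns.

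\subsection{Interpreting the steps}

Each of steps (2)--(4) replaces an observed object $x$ by a nearest, or almost nearest, point $\hat x$ of some set. The sets are the matrices of rank at most $K$, the unit sphere, and the matrices with few distinct rows. Under the model below, each set also contains the object $x_0$ that the step is meant to estimate. In any norm, the triangle inequality gives
\begin{equation}\label{eq:np}
\|\hat x-x\|\le\beta\,\|x_0-x\|\quad\Longrightarrow\quad\|\hat x-x_0\|\le(1+\beta)\,\|x-x_0\|.
\end{equation}
In particular, moving to a nearest point ($\beta=1$) at most doubles the error. This is all the perturbation theory that the proof needs.

\section{Stochastic co-Blockmodel}\label{sec:model}

\subsection{The model with degree correction}

\begin{definition}[\citealp{rqy}]
Let $Y\in\{0,1\}^{N_r\times k_y}$ and $Z\in\{0,1\}^{N_c\times k_z}$ be the membership matrices of partitions of the rows and of the columns into nonempty blocks. Let $\Theta_y$ and $\Theta_z$ be positive diagonal matrices, and let $B\in\R^{k_y\times k_z}$ have nonnegative entries. Under the \textbf{Degree-Corrected Stochastic co-Blockmodel} (DC-ScBM), the entries of $A$ are independent Bernoulli variables with
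\[\popa:=\E A=\Theta_yYBZ^T\Theta_z.\]
\end{definition}

Write $y_i$ and $z_j$ for the rows of $Y$ and $Z$.

\subsection{Estimating the two partitions with \textsc{di-sim}}

\subsubsection{Population notation}

Replacing $A$ by $\popa$ in Equation \eqref{eq:L} defines $\popo$, $\popp$, $\popo_\tau$, $\popp_\tau$, and $\popl=\popo_\tau^{-1/2}\popa\popp_\tau^{-1/2}$. Let $\delta$ be the smallest diagonal entry of $\popo$ and $\popp$, and suppose that $\delta+\tau>0$. As in the original theorem, $\popl$ is assumed to have rank $K$. Its SVD is
\[\popl=\popx_L\Lambda\popx_R^T,\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K),\qquad\lambda_1\ge\dots\ge\lambda_K>0.\]
Let $m_y$ and $m_z$ be the lengths of the shortest rows of $\popx_L$ and $\popx_R$. Statements about the columns presume $m_z>0$; otherwise the column bound is empty.

Scale the columns of $\popo_\tau^{-1/2}\Theta_yY$ and of $\popp_\tau^{-1/2}\Theta_zZ$ to length one, and call the results $\bar Y$ and $\bar Z$. Both have orthonormal columns, because different blocks are disjoint. Then
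\begin{equation}\label{eq:H}
\popl=\bar YH\bar Z^T,
\end{equation}
where $H$ is $B$ with its rows and columns multiplied by positive numbers.\footnote{This is the matrix $H$ of \citet{rqy}. In their notation $\bar Y=\Theta_{Y,\tau}^{1/2}Y(Y^T\Theta_{Y,\tau}Y)^{-1/2}$, since $\popo_{ii}$ is proportional to $[\Theta_y]_{ii}$ within each block, and similarly for $\bar Z$.} Define
\[U=\bar Y^T\popx_L,\qquad V=\bar Z^T\popx_R,\qquad\mu^y=U^*,\qquad\mu^z=V^*.\]
The rows of $\mu^y$ and $\mu^z$ are the population centroids. With a single subscript denoting a row, and $H_{\cdot s}$ denoting a column, put
\[\Delta_z=\min_{s\ne t}\|\mu^z_s-\mu^z_t\|,\qquad\gamma_z=\min_{s\ne t}\|H_{\cdot s}-H_{\cdot t}\|,\qquad\kappa=\max_{s,t}\frac{\|V_s\|}{\|V_t\|}.\]

\begin{lemma}\label{lem:pop}
We have $\popx_L^*=Y\mu^y$ and $\popx_R^*=Z\mu^z$. The rows of $\mu^y$ are orthonormal, and
\[\Delta_z\ge\gamma_z+1-\kappa.\]
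If $k_y=k_z$, then $\kappa=1$ and the rows of $\mu^z$ are orthonormal too.
\end{lemma}

Section \ref{app:pop} gives the proof.

\subsubsection{Definition of misclustered}

Let $\rot_L$ and $\rot_R$ be orthogonal matrices that minimize $\|X_L-\popx_L\rot_L\|_F$ and $\|X_R-\popx_R\rot_R\|_F$. After this alignment, a node counts as an error when the population centroid of another block is nearer to its fitted centroid than its own is.

\begin{definition}[\citealp{rqy}]
The sets of $Y$- and $Z$-misclustered nodes are
\begin{align*}
\mis_y&=\{i:\|c_i^L-y_i\mu^y\rot_L\|>\|c_i^L-y_j\mu^y\rot_L\|\ \text{ for some }y_j\ne y_i\},\\
\mis_z&=\{i:\|c_i^R-z_i\mu^z\rot_R\|>\|c_i^R-z_j\mu^z\rot_R\|\ \text{ for some }z_j\ne z_i\}.
\end{align*}
\end{definition}

A side with only one block has no misclustered nodes, so the separations matter only when there are at least two.

\subsubsection{Performance}

\begin{theorem}\label{thm:main}
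Let $A$ be drawn from the DC-ScBM, with $\popl$ of rank $K=k_y\le k_z$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$,
\begin{align}
\frac{|\mis_y|}{N_r}&\le c_0(\alpha)\,\frac{K\ln(4(N_r+N_c)/\epsilon)}{N_r\,\lambda_K^2\,m_y^2\,(\delta+\tau)},\label{eq:y}\\
\frac{|\mis_z|}{N_c}&\le c_1(\alpha)\,\frac{K\ln(4(N_r+N_c)/\epsilon)}{N_c\,\lambda_K^2\,m_z^2\,\Delta_z^2\,(\delta+\tau)}.\label{eq:z}
\end{align}
One can take $c_1(\alpha)=2c_0(\alpha)=320^2(1+\sqrt{1+\alpha})^2$.
\end{theorem}

The proof is in Sections \ref{app:conc} and \ref{app:compare}.

Theorem 3.1 of \citet{rqy} has the additional hypothesis $\delta+\tau>3\ln(4N/\epsilon)$ and leaves the constants unspecified. Its row bound is \eqref{eq:y}. Its column bound is \eqref{eq:z} with a parameter called $\gamma_z$ in place of $\Delta_z$. The main text of that paper defines this parameter as we defined $\gamma_z$ above. The proof, in its Section D.2.2, defines it as our $\gamma_z+1-\kappa$ and treats it as positive.

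By Lemma \ref{lem:pop}, Equation \eqref{eq:z} implies the bound with $\gamma_z+1-\kappa$ whenever this number is positive. When $k_y=k_z$, the two definitions agree; moreover $\Delta_z=\sqrt2$, so the parameter can be dropped. The next proposition shows that the remaining readings are false. The reason is that columns of $H$ can be far apart while pointing in almost the same direction, and step (3) keeps only directions.

\begin{prop}\label{prop:counter}
Let $k_y=2$ and $k_z=4$. There is no constant $c_1(\alpha)$ for which Theorem \ref{thm:main} holds with $\gamma_z$ in place of $\Delta_z$, even for models with $\Delta_z>0$ and $\delta+\tau>3\ln(4N/\epsilon)$. The same is true of $\gamma_z+1-\kappa$ if negative values are allowed.
\end{prop}

Section \ref{app:counter} gives the example. It plays no part in the proof of Theorem \ref{thm:main}.

\section{Discussion}

\subsection{Related methods}\label{sec:related}

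The model, the algorithm, the rates, and the content of Lemma \ref{lem:pop} are due to \citet{rqy}; \citet{qin} treat the undirected case. We keep their division of the argument into a bound on $\|L-\popl\|$ and a deterministic part. We also keep the rescaling that exchanges observed degrees for expected ones, which goes back to \citet{oliveira} and \citet{chung}. In those papers, a matrix concentration inequality and a scalar one supply the inputs to the rescaling. Here Lemma \ref{lem:walk} supplies both.

Bounding a norm by counting closed walks is classical; see \citet{furedi}, \citet{vu}, and \citet[Section 2.3]{tao}. \citet{kothari} account for walks one step at a time, and \citet[proof of Lemma 4.10]{yoshida} uses a similarly short count for Gaussian weights. For Laplacians, the closest work is \citet{lu}. They obtain a sharper bound using Vu's enumeration of walks, but they need $\delta\gg\ln^4N$ and a separate Chernoff bound. \citet{bandeira} obtain sharp norm bounds by comparing trace moments. Lemma \ref{lem:walk} is weaker than such results and, up to constants, is a case of the matrix Bernstein inequality. Its merit is that it suffices for the theorem and can be proved in full in a few lines.

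Several of our uses of \eqref{eq:np} are familiar separately. \citet{zhou} describe $k$-means as a projection and apply \eqref{eq:np} to it; see also \citet{lei}. \citet{luo} record \eqref{eq:np} for the truncated SVD and derive subspace bounds from its optimality. The two nearest point properties of the SVD that we use are due to \citet{eckart} and \citet{mirsky}, and to \citet{fan}. Their short proofs are included where they are needed.

\citet{guo} study co-clustering with the adjacency matrix, and they also describe the column separation through angles. \citet{qing} proves exact recovery for a different spectral algorithm under further conditions on the model.

\subsection{Conclusion}

The misclustering bound for \textsc{di-sim} follows from one counting lemma, used three times, and one triangle inequality, used five times. The cost is a larger numerical constant than can be traced through the original proof; we have not tried to optimize it. The argument uses the Bernoulli distribution only through $0\le A_{ij}\le1$, so Theorem \ref{thm:main} holds unchanged for independent edge weights in $[0,1]$.

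\newpage
\appendix

\begin{center}
{\LARGE\textbf{Supplementary materials}}
\end{center}

\section{Convergence of the Laplacian}\label{app:conc}

Consider a finite undirected graph in which loops and parallel edges are allowed, with a weight $w_e$ on each edge. Its \emph{weight matrix} is the symmetric matrix whose $(u,v)$ entry is the total weight of the edges joining $u$ and $v$. Each loop is counted once on the diagonal.

\begin{lemma}[Counting walks]\label{lem:walk}
Let $W$ be the weight matrix of such a graph on $n$ vertices. Suppose that the weights are independent with mean zero, that $|w_e|\le1/d$ for every edge, and that $\sum_{e\ni v}\E w_e^2\le1/d$ for every vertex $v$. If $1\le\ell\le d/2$, then
\[\bP\big(\|W\|>5\sqrt{\ell/d}\,\big)\le ne^{-\ell}.\]
\end{lemma}

\begin{proof}
Put $p=\lceil\ell\rceil$, so that $p\le2\ell\le d$. We have $\|W\|^{2p}\le\operatorname{tr}W^{2p}$, and the trace is the sum, over closed walks of $2p$ steps, of the product of the weights along the walk. A walk that uses some edge exactly once contributes zero in expectation. Every other walk uses at most $p$ distinct edges.

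Call a step \emph{new} if the walk has not used its edge before, and \emph{old} otherwise. Give a new step along $e$ the price $d\,\E w_e^2$, and give an old step the price $1/d$. For $k\ge2$,
\[|\E w_e^k|\le(d\,\E w_e^2)\,(1/d)^{k-1},\]
so by independence the expected contribution of a walk is at most the product of its prices.

Now fix the starting vertex and the positions of the new steps, of which there are at most $p$. Sum the product of prices over all walks with this pattern, closed or not. Whatever the earlier steps were, the prices of the possible next steps add up to
\begin{itemize}
\item at most $1$ if the step is new, by the variance condition at the current vertex;
\item at most $p/d\le1$ if the step is old, since at most $p$ edges have been used.
\end{itemize}
At least $p$ steps are old. Summing over the steps from last to first therefore gives at most $(p/d)^p$. There are $n$ starting vertices and at most $2^{2p}$ patterns, so
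\[\E\|W\|^{2p}\le n\,(4p/d)^p.\]
By Markov's inequality, the probability in question is at most $n(4p/(25\ell))^p\le n(8/25)^p\le ne^{-\ell}$.
\end{proof}

For unit vectors $u$ and $v$, the inequality $2|ab|\le a^2+b^2$ gives
\[|u^TLv|\le\frac12\sum_{i,j:\,A_{ij}>0}A_{ij}\left(\frac{u_i^2}{O_{ii}+\tau}+\frac{v_j^2}{P_{jj}+\tau}\right)\le1.\]
The same computation applies to $\popa$. Thus
\begin{equation}\label{eq:one}
\|L\|\le1\quad\text{and}\quad\|\popl\|\le1.
\end{equation}

\begin{theorem}[Concentration of $L$]\label{thm:conc}
For $0<\epsilon<1$, with probability at least $1-\epsilon$,
\[\|L-\popl\|\le20\sqrt{\frac{\ln(4N/\epsilon)}{\delta+\tau}}.\]
\end{theorem}

\begin{proof}
Put $d=\delta+\tau$, $\ell=\ln(4N/\epsilon)$, and $a=5\sqrt{\ell/d}$. The claim is that $\|L-\popl\|\le4a$. If $a>1$, this follows from \eqref{eq:one}. So let $a\le1$, which gives $1\le\ell\le d/2$. Define the diagonal matrices $S=(O_\tau\popo_\tau^{-1})^{1/2}$ and $T=(P_\tau\popp_\tau^{-1})^{1/2}$. Then $SLT=\popo_\tau^{-1/2}A\popp_\tau^{-1/2}$.

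Write $\xi_{ij}=A_{ij}-\popa_{ij}$, $o_i=\popo_{ii}+\tau$, and $\pi_j=\popp_{jj}+\tau$. Build three graphs, each with one edge for every pair $(i,j)$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
vertices & edge for $(i,j)$ & weight & weight matrix\\
\hline
rows and columns & joins $i$ to $j$ & $\xi_{ij}/\sqrt{o_i\pi_j}$ & has $SLT-\popl$ as a block\\
rows & loop at $i$ & $\xi_{ij}/o_i$ & $S^2-I$\\
columns & loop at $j$ & $\xi_{ij}/\pi_j$ & $T^2-I$\\
\hline
\end{tabular}
\end{center}
Each graph satisfies the hypotheses of Lemma \ref{lem:walk}, because
\[|\xi_{ij}|\le1,\qquad o_i,\pi_j\ge d,\qquad\sum_j\E\xi_{ij}^2\le\sum_j\popa_{ij}\le o_i,\qquad\sum_i\E\xi_{ij}^2\le\sum_i\popa_{ij}\le\pi_j.\]
The graphs have $2N$ vertices in total. Outside an event of probability at most $2Ne^{-\ell}<\epsilon$, all three weight matrices therefore have norm at most $a$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we then have $\|S-I\|\le a$, $\|T-I\|\le a$, and $\|S\|\le2$. By \eqref{eq:one}, the three terms of
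\[L-\popl=(I-S)L+SL(I-T)+(SLT-\popl)\]
have norms at most $a$, $2a$, and $a$.
\end{proof}

\section{Clustering}

\subsection{The population centroids}\label{app:pop}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
By \eqref{eq:H}, the columns of $\popx_L$ lie in the column space of $\bar Y$, and those of $\popx_R$ lie in that of $\bar Z$. So $\popx_L=\bar YU$ and $\popx_R=\bar ZV$, the columns of $U$ and of $V$ are orthonormal, and $H=U\Lambda V^T$. Row $i$ of $\bar Y$ is a positive multiple of $y_i$. Hence $\popx_L^*=YU^*$, and likewise $\popx_R^*=ZV^*$. The matrix $U$ is square, so its rows are orthonormal. The same holds for $V$ if $k_y=k_z$.

In general, the rows of $V$ have lengths $r_s\le1$. Take $s\ne t$, ordered so that $r_s\ge r_t$. Since $\|U\Lambda\|=\|\popl\|\le1$,
\[\gamma_z\le\|V_s-V_t\|=\|r_s\mu^z_s-r_t\mu^z_t\|\le r_t\|\mu^z_s-\mu^z_t\|+(r_s-r_t)\le\|\mu^z_s-\mu^z_t\|+\kappa-1.\qedhere\]
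\end{proof}

\subsection{Comparing the fitted and population centroids}\label{app:compare}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta=\|L-\popl\|$ and $b=\sqrt K\,\eta/\lambda_K$. We follow the error through five applications of \eqref{eq:np}.

\medskip\noindent\emph{1. Truncation.} Among matrices $M$ of rank at most $K$, the matrix $L_K$ is nearest to $L$ in the spectral norm. Indeed, if $L\ne L_K$, then $Mv=0$ for some unit vector $v$ in the span of the $K+1$ leading right singular vectors of $L$, and so $\|L-M\|\ge\|Lv\|\ge\|L-L_K\|$. Since $\popl$ has rank $K$, Equation \eqref{eq:np} gives
\[\|L_K-\popl\|\le2\eta.\]

\noindent\emph{2. Alignment.} Let $G=L_K\popx_R\Lambda^{-1}$. Each of the $K$ columns of $G-\popx_L=(L_K-\popl)\popx_R\Lambda^{-1}$ has length at most $2\eta/\lambda_K$, so $\|G-\popx_L\|_F\le2b$. Also, $G$ is $X_L$ times a $K\times K$ matrix. Write a full SVD of that matrix as $\sum_{k=1}^K\sigma_ku_kv_k^T$, and let $Q$ be the orthogonal matrix $\sum_{k=1}^Ku_kv_k^T$. For any $F\in\R^{N_r\times K}$ with orthonormal columns,
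\[\|F-G\|_F^2=K+\|G\|_F^2-2\sum_k\sigma_k\langle Fv_k,X_Lu_k\rangle.\]
Each inner product is at most $1$, with equality when $F=X_LQ$. So $X_LQ$ is a nearest such matrix to $G$, and $\popx_L$ is a competitor. By the choice of $\rot_L$ and \eqref{eq:np},
\[\|X_L-\popx_L\rot_L\|_F\le\|X_L-\popx_LQ^T\|_F=\|X_LQ-\popx_L\|_F\le4b.\]

\noindent\emph{3. Normalization.} Let $x$ be row $i$ of $X_L$. By Lemma \ref{lem:pop}, row $i$ of $\popx_L\rot_L$ is $\rho\nu_i$, where $\rho\ge m_y>0$ and $\nu_i=y_i\mu^y\rot_L$ is a unit vector. No unit vector is nearer to $x/\rho$ than $x^*$ is; this includes the case $x=0$. So \eqref{eq:np} gives $\|x^*-\nu_i\|\le2\|x-\rho\nu_i\|/\rho$. Squaring and summing over the rows,
\[\|X_L^*-Y\mu^y\rot_L\|_F\le8b/m_y.\]

\noindent\emph{4. $k$-means.} The matrix $Y\mu^y\rot_L$ has at most $k_y$ distinct rows. By \eqref{eq:kmeans} and \eqref{eq:np}, with $\beta=\sqrt{1+\alpha}$,
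\[\|C_L-Y\mu^y\rot_L\|_F\le8(1+\beta)b/m_y.\]

\noindent\emph{5. Matching.} If $i\in\mis_y$, then some $\nu_j$ with $y_j\ne y_i$ is nearer to $c_i^L$ than $\nu_i$ is. By Lemma \ref{lem:pop} and \eqref{eq:np}, $\sqrt2=\|\nu_j-\nu_i\|\le2\|c_i^L-\nu_i\|$. Squaring and summing over $\mis_y$,
\[2\,|\mis_y|\le4\|C_L-Y\mu^y\rot_L\|_F^2\le\frac{16^2(1+\beta)^2K\eta^2}{\lambda_K^2m_y^2}.\]

The same five steps apply to $L^T$ and $\popl^T$, with $Z$, $\mu^z$, $k_z$, and $m_z$ in place of $Y$, $\mu^y$, $k_y$, and $m_y$. The only change is in the last step, where different population centroids are now at least $\Delta_z$ apart. Hence
\[\Delta_z^2\,|\mis_z|\le\frac{16^2(1+\beta)^2K\eta^2}{\lambda_K^2m_z^2}.\]
Both inequalities hold for every realization of $A$. Substituting the bound on $\eta$ from Theorem \ref{thm:conc} gives \eqref{eq:y} and \eqref{eq:z}.
\end{proof}

\subsection{Separation for $Z$}\label{app:counter}

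\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $\tau=0$ and $\epsilon=1/2$. Use two row blocks of size $14n$ and four column blocks of sizes $14n$, $n$, $4n$, and $9n$, so that $N_r=N_c=28n$. For $0\le\zeta\le1/2$, let the edge probabilities between the blocks be
\[\begin{pmatrix}1&0&\zeta&2\zeta\\0&1&1&1\end{pmatrix}.\]
For all these $\zeta$, we have $\delta=14n$ and $\popl$ has rank two. So $\lambda_2$, $m_z$, $\gamma_z$, and $\kappa$ are continuous in $\zeta$.

At $\zeta=0$, the adjacency matrix is a fixed matrix $A_0$ with two diagonal $14n\times14n$ blocks of ones, and
\[H=\frac1{\sqrt{14}}\begin{pmatrix}\sqrt{14}&0&0&0\\0&1&2&3\end{pmatrix},\qquad\lambda_2=1,\qquad m_z^2=\frac1{14n},\qquad\gamma_z^2=\frac1{14},\qquad\kappa=\sqrt{14}.\]
With $\gamma_z$ in place of $\Delta_z$, the bound that \eqref{eq:z} puts on $|\mis_z|$ therefore tends to $28\,c_1(\alpha)\ln(448n)$ as $\zeta\to0$. With $\gamma_z+1-\kappa$, whose limit is less than $-2$, the limiting bound is smaller still. Choose $n$ so large that $28\,c_1(\alpha)\ln(448n)<n$ and $14n>3\ln(448n)$. Then choose $\zeta>0$ so small that both bounds are less than $n$ and $\bP(A=A_0)>1/2$.

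Since $\zeta>0$, no two of the last three columns of $H$ are proportional, and none is proportional to the first. As $V=H^TU\Lambda^{-1}$, the rows of $\mu^z\rot_R$ are four distinct points on the unit circle. In particular, $\Delta_z>0$.

Suppose that $A=A_0$. Then $X_R^*$ has only two distinct rows, so the optimal $k$-means cost is zero, and so is the cost of any $(1+\alpha)$-approximation. All nodes in the last three column blocks thus receive the same centroid $c$, which is a unit vector. The only point of the plane equidistant from three distinct points of the unit circle is the origin. So one of these three blocks has a population centroid strictly farther from $c$ than another has, and every node of that block is misclustered. Hence $|\mis_z|\ge n$ with probability greater than $1/2$, and both proposed bounds fail.
\end{proof}

\end{document}
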